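# Identifiability of constraint languages is undecidable unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of constraint networks is *identifiable*, in the sense of Dechter and Pearl, if one can decide in polynomial time whether an explicitly listed relation is the solution set of a network in the class, and find such a network. We consider classes defined by a finite language of permitted constraints, without hidden variables. For Boolean languages, the recognition problem is known to be either polynomial or coNP-complete.

We show that, unless P = NP, no comparable classification exists for multivalued data. Over one fixed, large, finite domain, we translate each two-counter machine into a finite language whose recognition problem is coNP-complete if the machine halts and polynomial if it does not. The arities depend on the machine. Hence, if P ≠ NP, identifiability is undecidable, and the identifiable languages are not even recursively enumerable. Under the same assumption, some finite language over this domain has a recognition problem that is neither polynomial nor coNP-complete.

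## 1. Introduction

Anyone who wishes to replace a table of observations by a theory must first choose the kind of statements the theory may contain. Before making that choice, one would like to know whether the resulting theories can be fitted to data at a reasonable cost. Dechter and Pearl [4] made this property precise under the name *identifiability* and examined it class by class. They established it for constraint trees, 2-CNF formulas and Horn theories, and conjectured that it fails for networks of bounded arity. Behind these examples lies a general question: which classes of theories are identifiable?

We study this question for classes given by a finite *constraint language*, that is, a finite list of relations from which networks may be assembled. For bivalued data the answer is well understood. Kavvadias and Sideri [9] proved that, for a language containing the constants, recognition is polynomial when the language is Horn, dual Horn, bijunctive or affine, and is coNP-complete otherwise. Lagerkvist and Roy [11] extended the dichotomy to all finite Boolean languages. For larger domains, Gottlob [8] proved the conjecture on bounded arity and located the exact frontier in terms of arity and domain size. Further multivalued cases are treated in [12].

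The neighboring problem of *solving* a network has a dichotomy with a decidable criterion on every finite domain [2,17]. It is therefore natural to expect one for identification as well. We prove that this expectation is mistaken. There is a finite domain $\Delta$ for which the following statements hold.

1. From a two-counter machine one can compute a finite language over $\Delta$ whose recognition problem is coNP-complete if the machine halts, and which is identifiable otherwise (Theorem 5.3).
2. If P ≠ NP, the identifiable languages over $\Delta$ are not recursively enumerable (Corollary 5.4). Thus every effective collection of sufficient conditions for identifiability misses some identifiable language.
3. If P ≠ NP, some finite language over $\Delta$ has a recognition problem that is neither polynomial nor coNP-complete (Theorem 6.3).

The source of these phenomena is that running time is measured against the length of the data. A language can be easy to identify because every network capable of hiding a difficult search has a very large number of solutions. We show that it is undecidable whether such networks must have that many solutions.

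Failures of dichotomy are known for constraint satisfaction over infinite domains [1], and undecidable questions about algorithms are known for promise problems [13]. Here the domain and the language are finite, and there is no promise.

Several of our ingredients have earlier sources. The hardness proofs in [9] already list enough tuples to exclude every unwanted constraint, and hide a search problem in the existence of one more tuple. Our treatment of counters that err upward, a type of error studied in [5], adapts Mayr's budget argument for lossy counters [14]. The final diagonalization is the padding form of Ladner's theorem [10], due to Impagliazzo (see [7]). The main new step is to simulate counters when functional dependencies can be enforced only up to a multiplicative error.

Section 2 fixes the terminology. Section 3 turns extremal questions about finite structures into identification problems, and Section 4 develops the simulation. Section 5 proves undecidability, and Section 6 constructs languages of intermediate complexity. The translation of Section 3 is proved in the appendix.

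## 2. Preliminaries and basic definitions

### 2.1. Languages and identifiability

**Definition 2.1** (*Language and network*). A *constraint language* $\Gamma$ is a finite set of relations over a finite domain $\Delta$. A *$\Gamma$-network* on a set $X$ of variables is a set of constraints $R(x_1,\ldots,x_r)$, where $R\in\Gamma$ and the $x_i\in X$ need not be distinct. It *describes* a relation $\rho\subseteq\Delta^X$ if its set of solutions is $\rho$. The *recognition problem* $\mathrm{INV}(\Gamma)$ asks whether a nonempty relation, given by listing its tuples, is described by some $\Gamma$-network.

Following [4], $\Gamma$ is *identifiable* if a polynomial algorithm solves the recognition problem and returns a description when there is one. It is *strongly identifiable* if, in the remaining cases, the algorithm returns a network whose solution set is minimal among those containing $\rho$.

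Let $N_\Gamma(\rho)$ be the network of all $\Gamma$-constraints that every tuple of $\rho$ satisfies.

**Lemma 2.2.** *$\mathrm{INV}(\Gamma)$ is in coNP. Identifiability and strong identifiability of $\Gamma$ are both equivalent to $\mathrm{INV}(\Gamma)\in\mathrm P$.*

**Proof.** For fixed $\Gamma$, the network $N_\Gamma(\rho)$ can be computed in polynomial time. It contains every $\Gamma$-network whose solutions include $\rho$. It is therefore a tightest approximation, and $\rho$ is describable exactly when $N_\Gamma(\rho)$ has no solution outside $\rho$. □

We use the NP-completeness of graph 3-colorability. We also use the facts that two-counter machines simulate Turing machines, and that their halting problem from zero counters is undecidable [15]. Logarithms are to base 2.

### 2.2. Two counting lemmas

The first lemma is the weighted form of the bound of Caro [3] and Wei [16].

**Lemma 2.3.** *A graph with nonnegative vertex weights $w$ has an independent set of weight at least $\sum_v w(v)/(\deg v+1)$. In particular, suppose that a graph has $b$ vertices and independence number at most $t$.*

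1. *If all degrees are smaller than an integer $\lambda$, then $b\le\lambda t$.*
2. *If $b\ge2t$, there are at least $b^2/(4t)$ edges.*

**Proof.** Order the vertices at random and keep those that precede all their neighbors. They form an independent set with the stated expected weight. Unit weights give (1). If there are $e$ edges, they also give $t\ge b^2/(2e+b)$ by convexity, and (2) follows. □

**Definition 2.4** (*Rank*). Let $L$ be a set and $J$ a ternary relation. Elements of $L$ have *$(L,J)$-rank* 0. An element $z$ has rank at most $j+1$ if $J(a,b,z)$ holds for some $a,b$ of rank at most $j$. The rank of an element is the least bound obtained in this way, or $\infty$ if there is none.

Whenever $J(a,b,z)$ holds, one of $a,b$ has rank at least $\operatorname{rank}(z)-1$.

**Lemma 2.5.** *Let $d\ge1$ and $t\ge2$. Suppose that $|L|\le d$, and that for each $a,b$ at most $t$ elements $z$ satisfy $J(a,b,z)$. Then fewer than $(t^2d)^{2^j}$ elements have rank at most $j$.*

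**Proof.** Put $b_0=d$ and $b_{j+1}=t^2b_j^2$. Since $b_{j+1}\ge d+tb_j^2$, induction shows that at most $b_j$ elements have rank at most $j$. Finally, $t^2b_j=(t^2d)^{2^j}$. □

## 3. From structures to relations

It is convenient to design languages indirectly, by specifying the structure that their networks must have.

A *signature* consists of finitely many relation symbols, finitely many *keys*, and an integer $h\ge1$, its *depth*. One relation symbol is the unary symbol $\mathit{In}$. A *structure* is a finite nonempty set on which the relation symbols are interpreted as relations and the keys as unary partial functions. We require every composition of $h+1$ keys to be nowhere defined. Elements satisfying $\mathit{In}$ are called *inputs*.

The atomic formulas are $R(v_1,\ldots,v_r)$ and $f(u)=v$, where $f$ is a key. A *positive formula* is built from atomic formulas using $\wedge$, $\vee$ and $\exists$. It can be written as a disjunction of existentially quantified conjunctions, which we call its *cases*. Nested terms abbreviate existential quantifiers. For instance, $f(u)=f(v)$ says that both values are defined and equal.

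**Definition 3.1** (*Specification*). A *specification* consists of three positive formulas.

- A sentence $\mathit{bad}$. A structure in which it is false is a *model*.
- A formula $\mathit{conf}(u,v)$. Distinct elements are adjacent in the *conflict graph* if this formula holds of them in at least one order.
- A formula $\mathit{ok}(v)$, which may use an extra unary symbol $\mathit{Ok}$. This symbol denotes the least set that contains every element satisfying $\mathit{ok}$. Elements outside that set are *defective*.

For a model $M$, we write $k(M)$ for the number of inputs, $\alpha(M)$ for the independence number of the conflict graph, and $\delta(M)$ for the number of defective elements.

The next theorem says that a model can hide a coloring problem on its inputs, and that $\alpha$ and $\delta$ govern the number of tuples needed to hide it.

**Theorem 3.2** (*Translation*). *From a specification one can compute a constraint language $\Gamma$, whose domain depends only on the signature, with the following properties.*

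1. *There is a polynomial algorithm that, given a relation $\rho$ with $n$ variables and $m$ tuples, either decides whether $\rho$ is describable or returns at most $n$ pairs $(M_i,H_i)$. Each $M_i$ is a model with*
$$|M_i|\le n,\qquad \alpha(M_i)\le\log m,\qquad \delta(M_i)\le\log m,$$
*and $H_i$ is a graph on its inputs, possibly with loops. The relation $\rho$ is describable if and only if no $H_i$ is 3-colorable.*

2. *Given a model $M$ and a graph $H$ on its inputs, one can compute a relation that is describable if and only if $H$ is not 3-colorable. The time required is polynomial in $2^{\delta(M)}(|M|+1)^{\alpha(M)}$.*

The proof is in Appendix A. All our specifications use a single signature of depth 7, consisting of the symbols introduced in Sections 4–6. A symbol that a construction does not mention is left empty. Consequently, all our languages have the same domain $\Delta$.

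## 4. Counting with approximate dependencies

Keys cannot be iterated indefinitely, so they cannot serve as the successor function of a counter. We use a weaker device. Suppose that every conflict implies a relation $\mathit{Sep}$, and that we forbid two successors of one element to be related by $\mathit{Sep}$. The successors of an element then form an independent set, so there are at most $\alpha$ of them.

Each use of such a dependency may lose a factor of $\alpha$. To withstand these losses, we represent the number $j$ by words of length $2^j$ over a large set of digits, and rebuild the word whenever the counter is incremented.

### 4.1. Counter programs

A *program* has six *ordinary counters*, numbered $1,\ldots,6$, and a *timer*, numbered 7. All start at zero. A run also depends on an integer parameter $c\ge0$. Each of the finitely many lines holds one of the following instructions, together with its successor line or lines.

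- **inc** $i$, for $i\le6$, adds one to counter $i$.
- **test** $i$, for $i\le7$, takes its *zero exit* if counter $i$ is zero. Otherwise it subtracts one and takes its *positive exit*.
- **wind** sets the timer to $c$.

These rules define an infinite *exact run*. In a *faulty run*, a test of a zero counter may also take the positive exit, leaving the counter at zero. Such a step is a *fault*. All runs are infinite. A run is *bounded* if its ordinary counters are bounded.

Suppose that $P$ uses only counters $1,2,3$ and the timer. Its *guarded version* $P^*$ is obtained by two modifications, for $i=1,2,3$. Before each **inc** $i$, insert **test** $i+3$, with both exits leading to the increment. After the positive exit of each **test** $i$, insert **inc** $i+3$.

**Lemma 4.1.**

1. *If the exact run of $P$ keeps the ordinary counters at most $s$, so does that of $P^*$.*
2. *Deleting the inserted instructions from a bounded faulty run of $P^*$ gives a bounded faulty run of $P$ with only finitely many faults at ordinary counters.*

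**Proof.** Observe the sum of counters $i$ and $i+3$ between instructions of $P$. In the exact run, it equals the largest value that counter $i$ has had so far. This proves (1). In a faulty run it never decreases, and each fault at counter $i$ increases it. This proves (2). □

### 4.2. The core specification

Fix a program. Add a work counter numbered 0, and replace each line **inc** $i$ by four lines:

| Line | Instruction | Effect | Next line |
|---|---|---|---|
| $q_1$ | **seed** | set counter 0 to zero | $q_2$ |
| $q_2$ | **grow** | add one to counter 0 | $q_3$ |
| $q_3$ | **test** $i$ | as before | $q_4$ if zero, $q_2$ if positive |
| $q_4$ | **store** $i$ | copy counter 0 to counter $i$ | the original successor |

When executed exactly, these lines increment counter $i$. We call the lines of the expanded program *states* and number them $1,\ldots,Q$, with initial state 1.

The core specification uses the following symbols:

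- unary symbols $\mathit{Digit},\mathit{Inert},\mathit{Root},\mathit{End},\mathit{Last}$;
- binary symbols $\mathit{Sep},\mathit{Next},\mathit{Code}$;
- ternary symbols $\mathit{Pair},\mathit{Fork}$;
- keys $\mathit{now}$ and $\mathit{tag}$, and *register* keys $r_0,\ldots,r_7$.

Let $C_q(e)$ say that all ten keys are defined at $e$, that $\mathit{tag}(e)$ is a digit, and that a $\mathit{Code}$-walk of exactly $q$ steps leads from $\mathit{now}(e)$ to an element of $\mathit{Last}$. We then call $e$ a *configuration in state $q$*, and $\mathit{now}(e)$ its *moment*. Coding states by walks keeps the signature independent of the program.

We write $e\Rightarrow(q,\,i\leftarrow z)$ for the positive formula asserting that there is an element $d$ with
$$C_q(d),\qquad \mathit{Next}(\mathit{now}(e),\mathit{now}(d)),\qquad r_i(d)=z,$$
which agrees with $e$ on the tag and on all other registers. We write $e\Rightarrow(q)$ when all registers are to agree.

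**Obligations.** Each state $q$ has an obligation $O_q(e)$. For **seed** and **grow** it is true. For **store** $i$ with successor $q'$, it is $e\Rightarrow(q',\,i\leftarrow r_0(e))$. For **wind** with successor $q'$, it is
$$\exists z\,[\mathit{Root}(z)\wedge e\Rightarrow(q',\,7\leftarrow z)].$$
For **test** $i$ with $i\le6$, zero exit $q'$ and positive exit $q''$, it is
$$
\begin{aligned}
&[\mathit{Digit}(r_i(e))\wedge e\Rightarrow(q')]\ \vee\\
&\exists a,b\,[\mathit{Pair}(a,b,r_i(e))\wedge e\Rightarrow(q'',\,i\leftarrow a)\wedge e\Rightarrow(q'',\,i\leftarrow b)].
\end{aligned}
$$
For **test** 7 we use the same formula, with $\mathit{End}$ and $\mathit{Fork}$ in place of the displayed $\mathit{Digit}$ and $\mathit{Pair}$. Now put
$$
\mathit{ok}_0(v)=\mathit{Inert}(v)\ \vee\ [\mathit{Digit}(v)\wedge\exists e\,(C_1(e)\wedge \mathit{tag}(e)=v)]\ \vee\ \bigvee_q[C_q(v)\wedge O_q(v)].
$$

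**Conflicts.** Call an element *plain* if it is inert, a digit, or a configuration in a state whose instruction is neither **seed** nor **grow**. The formula $\mathit{conf}_0(u,v)$ asserts $\mathit{Sep}(u,v)$ together with one of the following.

- **(C1)** Both elements are plain.
- **(C2)** Both are configurations in the same **seed** state, with successor $q'$, and
$$u\Rightarrow(q',\,0\leftarrow\mathit{tag}(v))\ \wedge\ v\Rightarrow(q',\,0\leftarrow\mathit{tag}(u)).$$
- **(C3)** Both are configurations in the same **grow** state, with successor $q'$, and
$$\mathit{Sep}(\mathit{now}(u),\mathit{now}(v))\ \vee\ \exists z\,[\mathit{Pair}(r_0(u),r_0(v),z)\wedge u\Rightarrow(q',\,0\leftarrow z)].$$

**Forbidden patterns.** The sentence $\mathit{bad}_0$ says that one of the following occurs.

- **(B1)** $\mathit{Sep}(v,v)$.
- **(B2)** An element satisfies two of $\mathit{Digit},\mathit{Inert},C_1,\ldots,C_Q$.
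- **(B3)** $\mathit{Next}(a,b)\wedge\mathit{Next}(a,b')\wedge\mathit{Sep}(b,b')$.
- **(B4)** $\mathit{Pair}(a,b,z)\wedge\mathit{Pair}(a,b,z')\wedge\mathit{Sep}(z,z')$.
- **(B5)** $\mathit{Pair}(a,b,z)\wedge\mathit{Pair}(a',b',z)\wedge[\mathit{Sep}(a,a')\vee\mathit{Sep}(b,b')]$.

The *core* of the program is the specification $(\mathit{bad}_0,\mathit{conf}_0,\mathit{ok}_0)$.

### 4.3. Runs and models

We first turn a bounded exact run into a model.

**Lemma 4.2.** *Suppose that the exact run with parameter $c$ keeps the ordinary counters at most $s$. Let $U$ be a finite set with $|U|\ge2$, carrying relations $\mathit{Root},\mathit{End},\mathit{Fork}$. Suppose that $U$ has nonempty subsets $T_0,\ldots,T_c$ such that $T_0\subseteq\mathit{End}$, $T_c\subseteq\mathit{Root}$, and every $z\in T_{j+1}$ satisfies $\mathit{Fork}(a,b,z)$ for some $a,b\in T_j$.*

*Then $U$ is the set of digits of a model of the core with no defective elements. In this model $\mathit{Sep}$ is inequality, the plain elements form a clique, and so do the configurations in any one state. For a fixed program, the model can be constructed in time polynomial in $(c+1)|U|^{2^s}$.*

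**Proof.** For $j\le s$, let $U_j$ be the set of words of length $2^j$ over $U$, with $U_0=U$. Let $\mathit{Pair}$ be concatenation of words of equal length.

Add one moment for each distinct tuple $(q;v_0,\ldots,v_7)$ of a state and counter values occurring in the exact run of the expanded program. Let $\mathit{Next}$ be the successor function of that run. Add elements $p_1,\ldots,p_Q$ with $\mathit{Last}=\{p_1\}$. Put $\mathit{Code}$-edges from $p_{j+1}$ to $p_j$, and from each moment with state $q$ to $p_q$.

For each moment, add one configuration for every choice of
$$\mathit{tag}\in U,\qquad r_i\in U_{v_i}\quad(0\le i\le6),\qquad r_7\in T_{v_7}.$$
Keys are defined only on configurations. Every element other than a digit or a configuration is inert.

No forbidden pattern occurs, because the run is deterministic and a word determines, and is determined by, its two halves. Every choice of register contents of the appropriate lengths is present at every moment. Hence all the successors required by the obligations, (C2) and (C3) exist. In (C3), two configurations either have different moments or have work words of the same length.

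There are at most $Q(s+1)^7(c+1)$ moments, each with at most $|U|^{7\cdot2^s+2}$ configurations. This gives the bound. □

The converse is the central step. The exponent 24 in its statement is independent of the program and of the values reached by the counters.

**Theorem 4.3** (*Simulation*). *Let $K$ be a model of the core with no defective elements and with $D$ digits. Suppose that*
$$\alpha(K)\le t\quad\text{and}\quad D\ge t^{24}$$
*for an integer $t\ge2$. Suppose also that every element of $\mathit{Root}$ has $(\mathit{End},\mathit{Fork})$-rank at least $c$.*

*Then the program has a faulty run with parameter $c$ in which a counter of value $v$ is incremented only if $D^{2^v}\le|K|$. In particular, this run is bounded.*

**Proof.** Every conflict implies $\mathit{Sep}$. By (B3), a moment therefore has at most $t$ successors under $\mathit{Next}$. By (B4) and (B5), the relation $\mathit{Pair}(a,b,z)$ admits at most $t$ values of $z$ for given $(a,b)$, and at most $t^2$ pairs $(a,b)$ for given $z$. By (B2), configurations with the same moment have the same state.

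*Choosing a tag.* Put $\lambda=\lceil D/t^2\rceil$. Call a configuration in a **seed** state *poor* if its neighbors carry fewer than $\lambda$ different tags. For each digit that tags a poor configuration, choose one such configuration.

The chosen configurations have different tags, so they induce a graph whose degrees are smaller than $\lambda$. By Lemma 2.3, there are at most $\lambda t<D$ of them. Hence some digit $u^*$ tags no poor configuration. All configurations selected below have tag $u^*$.

*The invariant.* We measure registers $0,\ldots,6$ by their $(\mathit{Digit},\mathit{Pair})$-rank, and register 7 by its $(\mathit{End},\mathit{Fork})$-rank. We construct the run one instruction at a time. When it is at a given line with counter values $v_1,\ldots,v_7$, we maintain a configuration $e$ in the corresponding state with
$$\operatorname{rank}(r_i(e))\ge v_i\qquad(1\le i\le7).$$
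Since $u^*$ is not defective, there is such a configuration at the start. By (B2), every configuration satisfies the obligation of its own state.

*Winding and testing.* The obligation for **wind** preserves the invariant, by the hypothesis on $\mathit{Root}$.

Consider **test** $i$. If the first alternative of its obligation holds, then $r_i(e)$ has rank zero. Thus $v_i=0$, and we take the zero exit. Otherwise we take the positive exit and follow the successor containing the half of larger rank. That rank is at least $\max(v_i-1,0)$, as required. This step is a fault if $v_i=0$.

*Incrementing.* Consider **inc** $i$, with states $q_1,\ldots,q_4$, and put $v=v_i$. A *batch* is a set of configurations that have a common moment, have pairwise different values of $r_0$, and agree with $e$ on the tag and on all registers except $r_0$ and $r_i$.

Since $e$ is not poor, (C2) gives it successors with at least $D/t^2$ different values of $r_0$. These successors have at most $t$ moments. We obtain a batch in state $q_2$ of size at least
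$$D/t^3=t^7\beta,\qquad\text{where }\beta=D/t^{10}.$$
The hypothesis on $D$ implies $\beta^2\ge t^2D$.

Suppose that we have a batch of size $b\ge2t$ in state $q_2$. By Lemma 2.3, it spans at least $b^2/(4t)$ conflict edges. Its members have the same moment, so by (B1) and (B2) every such edge satisfies the second alternative of (C3). It thus supplies a successor whose work register is a $\mathit{Pair}$ of the two work registers.

A given value of the new work register arises from at most $t^2$ edges, and the successors have at most $t$ moments. Hence there is a batch in state $q_3$ of size at least
$$b^2/(4t^4)\ge b^2/t^6.$$

Apply the test obligation to each member of this batch, choosing the half of larger rank whenever the positive exit is taken. Keep the successors with the most frequent moment. They form a batch of size at least $b^2/t^7$. They also share a state, and $q_2\ne q_4$, so they have all taken the same exit.

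After $j$ passes through this loop, the batch therefore has size at least
$$t^7\beta^{2^j}\ \ge\ (t^2D)^{2^{j-1}}. \tag{1}$$
Since $K$ is finite, the zero exit is taken in some pass $j$. It is preceded by $j-1$ positive exits, each of which reduces the rank of $r_i$ by at most one. At the zero exit this rank is zero. Thus $j\ge v+1$.

By (1) and Lemma 2.5, some member of the final batch has a work register of rank at least $j$. Its **store** obligation restores the invariant with counter value $v+1$. Finally, (1) gives $|K|\ge D^{2^v}$. □

## 5. Deciding identifiability

Let $G$ be a two-counter machine, using counters 1 and 2. Let $P_G$ be the program that repeats the following *round* forever.

1. Empty counters 1, 2 and 3 by repeated tests.
2. Run $G$ from its initial line, incrementing counter 3 after each instruction. End the round when $G$ halts.

If $G$ halts, the exact run of $P_G^*$ is bounded, by Lemma 4.1.

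Conversely, suppose that $P_G^*$ has a bounded faulty run. Lemma 4.1 gives a bounded run of $P_G$ with finitely many faults. Every emptying phase of this run terminates. Every simulation phase also terminates, because counter 3 is bounded. Some round therefore begins after all the faults, and this round contains an exact halting computation of $G$. Thus
$$P_G^*\text{ has a bounded faulty run}\quad\Longrightarrow\quad G\text{ halts}. \tag{2}$$

If the digits themselves served as inputs, Theorem 4.3 would bound their number only by a power of $\alpha$, and we would obtain only a quasipolynomial algorithm. Identifiability requires a linear bound. We get one by giving each input its own copy of the core, and manufacturing digits from conflict edges.

### 5.1. The specification

Add keys $\mathit{own},\mathit{fst},\mathit{snd}$ and unary symbols $L_0,\ldots,L_5$. We use $L_6$ as another name for $\mathit{Digit}$.

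For an element $x$ of a structure $M$, let $M_x$ be the substructure induced on the elements $v$ with $\mathit{own}(v)=x$. For a core formula $\theta$, form $\theta^x$ by expanding all abbreviations and requiring every free or quantified variable to have owner $x$. This is a positive formula expressing that $\theta$ holds in $M_x$.

For $1\le j\le6$, let $\mathit{Link}_j(u,v)$ assert that there is an element $e$ with
$$L_j(e),\qquad \mathit{fst}(e)=u,\qquad \mathit{snd}(e)=v,$$
whose owner is $u$ if $j=1$, and is $\mathit{own}(u)$ if $j>1$. Since keys are functions, different ordered pairs require different elements $e$.

Using the core of $P_G^*$, we define a specification $S_G$.

The sentence $\mathit{bad}$ holds if $\mathit{bad}_0^x$ holds for some $x$, if $\mathit{Sep}$ has a loop, if an input has an owner, or if an element satisfies two of $L_0,\ldots,L_5$. We put
$$\mathit{ok}(v)=[\mathit{In}(v)\wedge\mathit{Link}_1(v,v)]\ \vee\ \exists x\,\mathit{ok}_0^x(v).$$
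The formula $\mathit{conf}(u,v)$ holds if both elements are inputs, or if they have owners $x,y$ and all three of the following conditions hold:

- **(i)** $\mathit{Link}_1(x,y)\wedge\mathit{Link}_1(y,x)$;
- **(ii)** $\mathit{Sep}(x,y)\vee\mathit{conf}_0^x(u,v)$;
- **(iii)** both elements are in $L_0$, or, for some $1\le j\le5$, both are in $L_j$ and $\mathit{Link}_{j+1}(u,v)\wedge\mathit{Link}_{j+1}(v,u)$.

### 5.2. Bounded versus linear independence number

**Lemma 5.1.** *If $G$ halts, then for every $k\ge2$ the specification $S_G$ has a model with $k$ inputs, $\delta=0$ and $\alpha\le Q+7$. For fixed $G$, it can be constructed in time polynomial in $k$.*

**Proof.** Take $k$ inputs. For $1\le j\le6$, let $L_j$ consist of the sequences of inputs of length $2^j$. The keys $\mathit{fst}$ and $\mathit{snd}$ give the two halves of a sequence, and $\mathit{own}$ gives its first entry. The sequences in $L_1,\ldots,L_5$ are inert.

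For each input $x$, apply Lemma 4.2 to the set $U$ of sequences in $L_6$ owned by $x$. Use $c=0$, $T_0=\mathit{Root}=\mathit{End}=U$, and an empty relation $\mathit{Fork}$. Give every element of the resulting model the owner $x$ and the label $L_0$. Let $\mathit{Sep}$ be inequality on the whole structure.

A longest chain of keys goes from a configuration to a digit and then through six halvings, so the depth restriction is respected. The sentence $\mathit{bad}$ is false, and no element is defective.

All the links needed in (i) and (iii) exist. The structure is therefore covered by the following cliques: the inputs, each of $L_1,\ldots,L_5$, the plain elements of $L_0$, and the configurations in each **seed** or **grow** state. Finally, the counter bound $s$ depends only on $G$, so the construction is polynomial. □

**Lemma 5.2.** *If $G$ does not halt, every model $M$ of $S_G$ satisfies*
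$$k(M)\le4\alpha(M)+\delta(M).$$

**Proof.** Write $\alpha=\alpha(M)$ and $\delta=\delta(M)$. For an input $x$, let $n_j(x)$ be the number of elements of $L_j$ in $M_x$. Let $a_x$ be the independence number of the graph defined on $M_x$ by $\mathit{conf}_0$. Put
$$w_x=\sum_{v\in M_x}\frac1{\deg v+1},$$
where degrees are taken in the conflict graph of the whole of $M$. Lemma 2.3 gives
$$\sum_x w_x\le\alpha. \tag{3}$$

Next, join distinct inputs $x,y$ when an element of $M_x$ is adjacent to an element of $M_y$. By (i), the degree of $x$ in this graph is at most $n_1(x)$. By (ii) and the absence of $\mathit{Sep}$-loops, a subset of $M_x$ that is independent for $\mathit{conf}_0$ is independent in $M$. The union of such subsets over an independent set of owners is again independent. Lemma 2.3, with weights $a_x$, now gives
$$\sum_x\frac{a_x}{n_1(x)+1}\le\alpha. \tag{4}$$

Call an input *spoiled* if it is defective or owns a defective element. Inputs have no owners, so at most $\delta$ inputs are spoiled. Suppose that $k(M)>4\alpha+\delta$. By (3) and (4), some unspoiled input $x$ satisfies
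$$w_x\le\tfrac13,\qquad a_x\le n_1(x)+1.$$
Write $n_j=n_j(x)$. Since $x$ is not defective, $n_1\ge1$. Moreover, $M_x$ is a model of the core with no defective elements.

Let $1\le j\le5$. By (iii), every ordered pair consisting of an element of $L_j\cap M_x$ and one of its neighbors in $M$ has its own link in $L_{j+1}\cap M_x$. By the Cauchy–Schwarz inequality,
$$n_{j+1}\ \ge\sum_{v\in L_j\cap M_x}\deg v\ \ge\ \frac{n_j^2}{w_x}-n_j\ \ge\ 2n_j^2.$$
It follows that $2n_6\ge(2n_1)^{32}$.

Take $t=2n_1$. Then $t\ge2$, $a_x\le t$, and $M_x$ has at least $t^{24}$ digits. Theorem 4.3, with $c=0$, gives a bounded faulty run of $P_G^*$. This contradicts (2). □

**Theorem 5.3.** *There is a finite domain $\Delta$ and an algorithm that assigns to each two-counter machine $G$ a finite constraint language $\Gamma_G$ over $\Delta$ such that:*

1. *if $G$ halts, $\mathrm{INV}(\Gamma_G)$ is coNP-complete;*
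2. *if $G$ does not halt, $\Gamma_G$ is strongly identifiable.*

**Proof.** Apply Theorem 3.2 to $S_G$. If $G$ halts, Lemma 5.1 and Theorem 3.2(2) give a polynomial many-one reduction from non-3-colorability to $\mathrm{INV}(\Gamma_G)$.

If $G$ does not halt, Lemma 5.2 shows that every graph returned in Theorem 3.2(1) has at most $5\log m$ vertices. We can examine all of its at most $3^{5\log m}\le m^8$ colorings. Thus recognition is polynomial, and Lemma 2.2 applies. □

**Corollary 5.4.** *If $\mathrm P\ne\mathrm{NP}$, the set of identifiable finite languages over $\Delta$ is not recursively enumerable. In particular, identifiability is undecidable.*

**Proof.** Under this assumption, $\Gamma_G$ is identifiable exactly when $G$ does not halt. □

The assumption cannot be removed. If P = NP, every recognition problem considered here is polynomial.

## 6. Languages of intermediate complexity

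Corollary 5.4 leaves open the possibility of a dichotomy with an undecidable boundary. We now exclude it, by arranging that a coloring problem can be hidden only in a relation of slightly superpolynomial size.

In this section $G$ is a two-counter machine that never halts, and some of its lines are *marked*. Let $g(c)$ be the number of marked instructions among the first $c$ that it executes. Let $R_G$ repeat the following round.

1. Empty counters 1, 2 and 3, wind the timer, and return $G$ to its initial line.
2. Test the timer. On the zero exit, end the round.
3. Execute one instruction of $G$. Increment counter 3 once, or twice if that instruction was marked. Return to step 2.

The exact run with parameter $c$ keeps the ordinary counters at most $c+g(c)$. By Lemma 4.1, so does the exact run of $R_G^*$.

Now consider a bounded faulty run of $R_G^*$. As in Section 5, some round begins after all the faults at ordinary counters. Faults at the timer can only lengthen that round, so it correctly executes at least $c$ instructions of $G$. Hence
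$$\text{in every bounded faulty run of }R_G^*,\text{ counter 3 reaches }c+g(c). \tag{5}$$

### 6.1. The specification

The inputs will be strings over a small alphabet, and the timer will measure the depth to which they can be halved. Add unary symbols $\mathit{Letter},\mathit{Block}$, a ternary symbol $\mathit{Join}$, and *pointer* keys $\pi_1,\ldots,\pi_{25}$. Call an element *global* if it is a letter, a block or an input.

We use the core of $R_G^*$, relativized to owners as before. After relativizing, we make the substitutions
$$
\begin{aligned}
\mathit{Root}(e)&:\quad \pi_1(e)=\mathit{own}(e),\\
\mathit{End}(e)&:\quad \mathit{Letter}(\pi_1(e)),\\
\mathit{Fork}(a,b,e)&:\quad \mathit{Join}(\pi_1(a),\pi_1(b),\pi_1(e)).
\end{aligned}
$$
We equip $M_x$ with the three relations so defined. The values of the pointers need not belong to $M_x$.

Let $\mathit{Unfold}(v)$ say that, for each $i\le25$, one of the following holds:

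- $\pi_i(v)$ is a letter;
- there are digits $a,b$ in $\mathit{Ok}$ that agree with $v$ on the owner and on all pointers other than $\pi_i$, and that satisfy $\mathit{Join}(\pi_i(a),\pi_i(b),\pi_i(v))$.

We define a specification $S'_G$. The sentence $\mathit{bad}$ holds in any of the following situations:

- $\mathit{bad}_0^x$ holds for some $x$, or $\mathit{Sep}$ has a loop;
- $\mathit{Join}(a,b,z)\wedge\mathit{Join}(a,b,z')\wedge\mathit{Sep}(z,z')$ holds for some elements;
- an element has two of the four properties of being a letter, being a block, being an input, and having an owner.

The conflict formula is
$$\mathit{Sep}(u,v)\wedge\big[\,u,v\text{ are global}\ \vee\ \mathit{Sep}(\mathit{own}(u),\mathit{own}(v))\ \vee\ \exists x\,\mathit{conf}_0^x(u,v)\,\big].$$

Finally, $\mathit{ok}(v)$ holds in any of the following situations:

- $v$ is a block;
- $v$ is an input and owns a digit all of whose pointers equal $v$;
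- for some $x$, we have $\mathit{ok}_0^x(v)\wedge[\mathit{Inert}(v)\vee\bigvee_q C_q^x(v)\vee\mathit{Unfold}(v)]$.

In a model, every letter is defective. By (B2), every owned digit that is not defective satisfies $\mathit{Unfold}$. Let $\Gamma'_G$ be the language obtained from $S'_G$ by Theorem 3.2.

### 6.2. The size of a relation that hides a graph

**Lemma 6.1.** *For fixed $G$, a graph with $n\ge2$ vertices can be transformed, in time $n^{O(2^{g(n)})}$, into a relation that is describable in $\Gamma'_G$ if and only if the graph is not 3-colorable.*

**Proof.** Choose the least $c\ge1$ for which $k=2^{c2^c}\ge n$. Then $c\le n$ and $k\le n^4$.

Take an alphabet of size $2^c$. The global elements are its strings of length $2^j$, for $0\le j\le c$. They are letters when $j=0$, inputs when $j=c$, and blocks otherwise. Thus there are $k$ inputs. Let $\mathit{Join}$ be concatenation of strings of equal length.

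Repeated halving of an input $x$ gives a binary tree with $2^{c+1}-1$ nodes. Let the digits owned by $x$ be the 25-tuples of nodes of this tree, with $\pi_i$ giving the substring at the $i$th node. Let $T_j$ consist of those digits whose first pointer has length $2^j$. Apply Lemma 4.2 with $s=c+g(c)$, and give all the resulting elements the owner $x$. Let $\mathit{Sep}$ be inequality throughout.

This is a model of $S'_G$. All digits belong to $\mathit{Ok}$, by induction on the total length of their pointers. Only the letters are defective, so $2^\delta\le k$. The global elements form a clique, as do the plain elements and the configurations in any one state. Hence $\alpha\le Q+2$.

Each input owns $2^{O(c)}$ digits, so the size of the model and its construction time are $k^{O(2^{g(c)})}$. Pad the graph with isolated vertices and apply Theorem 3.2(2). □

**Lemma 6.2.** *Suppose that $g$ is unbounded, and let $\varepsilon>0$. For all sufficiently large $N$, every model $M$ of $S'_G$ with $|M|\le N$ and $\alpha(M),\delta(M)\le\log N$ has fewer than $N^\varepsilon$ inputs.*

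**Proof.** Suppose that there are $k\ge N^\varepsilon$ inputs. Put
$$t=\lceil\log N\rceil,\qquad \ell=\lceil t^{24/25}\rceil.$$
There are at most $t$ letters. Since every conflict implies $\mathit{Sep}$, each pair of elements has at most $t$ joins.

*Choosing an input.* A *derivation* of $z$ is a sequence ending in $z$, each entry of which is a letter or a join of two earlier entries. A short derivation can be lengthened by repeating its first entry. Hence the number of elements having a derivation of length at most $\ell$ is at most
$$(\ell^2t)^\ell=N^{o(1)}.$$

Let $c$ be the largest integer with $t^{3\cdot2^c}\le k/2$. Since $k\ge N^\varepsilon$, this integer tends to infinity with $N$. By Lemma 2.5, at most $k/2$ elements have $(\mathit{Letter},\mathit{Join})$-rank at most $c$. Also, at most $t$ inputs are defective or own a defective element.

For large $N$ we can therefore choose an input $x$ of rank greater than $c$, with no derivation of length at most $\ell$, such that neither $x$ nor any element of $M_x$ is defective.

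*Counting its digits.* Let $e$ be a digit of $M_x$, and fix $i$. Let $Z$ be the set of values of $\pi_i$ on the digits of $M_x$ that agree with $e$ on the other pointers. Every member of $Z$ has a derivation within $Z$. This follows from $\mathit{Unfold}$, by induction on the stage at which the corresponding digit enters the least fixed point $\mathit{Ok}$. Repeated entries can be removed from a derivation, so $|Z|>\ell$ whenever $\pi_i(e)=x$.

Start with a digit all of whose pointers equal $x$, and vary the 25 pointers in succession. This shows that the number $D$ of digits in $M_x$ satisfies
$$D\ge\ell^{25}\ge t^{24}.$$

*Applying the simulation.* The structure $M_x$ is a model of the core with no defective elements. Its independent sets are independent in $M$, so its independence number is at most $t$.

By induction on rank, the $(\mathit{End},\mathit{Fork})$-rank of an element $e$ is at least the $(\mathit{Letter},\mathit{Join})$-rank of $\pi_1(e)$, whenever that pointer is defined. Every element of $\mathit{Root}$ in $M_x$ therefore has rank at least $c$.

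Theorem 4.3 applies. By (5), its run increments a counter of value $c+g(c)-1$. Consequently,
$$N\ \ge\ D^{2^{c+g(c)-1}}\ \ge\ \big(t^{3\cdot2^{c+1}}\big)^{2^{g(c)+1}}\ >\ (N^\varepsilon/2)^{2^{g(c)+1}}.$$
Since $g(c)$ tends to infinity, this is impossible for large $N$. □

### 6.3. Failure of the dichotomy

**Theorem 6.3.** *Assume $\mathrm P\ne\mathrm{NP}$.*

1. *If $g$ is bounded, $\mathrm{INV}(\Gamma'_G)$ is coNP-complete.*
2. *If $g$ is unbounded, $\mathrm{INV}(\Gamma'_G)$ is not coNP-hard, even under polynomial Turing reductions.*
3. *There is a machine $G$ for which $g$ is unbounded and $\mathrm{INV}(\Gamma'_G)\notin\mathrm P$.*

*In particular, some finite language over $\Delta$ has a recognition problem that is neither polynomial nor coNP-complete.*

**Proof.** Part (1) follows from Lemmas 6.1 and 2.2.

For (2), suppose that 3-colorability of graphs with at most $n$ vertices can be decided in time $N=n^a$ with an oracle for $\mathrm{INV}(\Gamma'_G)$. Apply Theorem 3.2(1) to each query, and use Lemma 6.2 with $\varepsilon=1/(2a)$. For large $n$, each query reduces to polynomially many coloring problems with at most $\sqrt n$ vertices.

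Solving these recursively takes time
$$T(n)\le n^b\big(1+T(\lfloor\sqrt n\rfloor)\big)$$
for a constant $b$. The exponents form a convergent geometric series, so $T$ is polynomially bounded. This contradicts P ≠ NP.

For (3), enumerate all algorithms as $A_1,A_2,\ldots$ and put $n_0=2$. Let $n_i>n_{i-1}$ be the least integer with the following property: each of $A_1,\ldots,A_i$ fails to decide 3-colorability correctly within $n^{i2^i}$ steps on some graph whose number $n$ of vertices satisfies $n_{i-1}<n\le n_i$. This integer exists because P ≠ NP, and exhaustive search computes it.

Let $G$ compute $n_1,n_2,\ldots$ in succession. After finding $n_i$, it performs at least $n_i$ further steps and then executes one marked instruction. It executes no other marked instructions. Then $g$ is unbounded, and $g(n)\le i$ whenever $n\le n_i$.

If $\mathrm{INV}(\Gamma'_G)$ were polynomial, Lemma 6.1 would give an algorithm $A_j$ that decides 3-colorability within $n^{a2^{g(n)}}$ steps for all $n\ge2$, for some constant $a$. Any $i\ge\max(j,a)$ contradicts the choice of $n_i$. □

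**Corollary 6.4.** *If $\mathrm P\ne\mathrm{NP}$, the set of finite languages over $\Delta$ with a coNP-complete recognition problem is $\Sigma^0_2$-complete. In particular, it is not recursively enumerable either.*

**Proof.** Membership says that there exists a polynomially clocked reduction from non-3-colorability that is correct on every input. This is a $\Sigma^0_2$ condition.

For hardness, given a recursively enumerable set, let $G$ run forever and execute a marked instruction whenever it finds a new member. By Theorem 6.3, the recognition problem is coNP-complete exactly when the set is finite. Finiteness of recursively enumerable sets is $\Sigma^0_2$-complete. □

## 7. Conclusions

Over two values, every finite constraint language has a polynomial or a coNP-complete recognition problem. We have shown that, if P ≠ NP, this dichotomy fails over a larger finite domain, and that neither of its two sides can be effectively enumerated. Any complete, effective classification of identifiability must therefore restrict the languages it covers.

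The results persist on every finite domain containing $\Delta$. Keep the same relations and enlarge the domain. A variable that takes a new value in some tuple occurs in no constraint of $N_\Gamma(\rho)$. It suffices to check that all such variables range freely, and then to remove them.

Our domain is very large, and the arities grow with the machine being encoded. We do not know whether undecidability already occurs with three values, or with binary constraints when the domain is allowed to vary.

## Appendix A. Proof of Theorem 3.2

The domain will be a disjoint union $A\cup B$. Tuples over $A$ record a model, and their number reflects $\alpha$ and $\delta$. Tuples over $B$ represent colorings.

### A.1. The language

Add a binary symbol $E$ to the signature. It will carry the graph. Let $\Lambda$ consist of three *marks* $\mathsf{sel},\mathsf{good},\mathsf{free}$, together with a *position mark* $(R,i)$ for each argument position of each relation symbol.

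Let $W$ be the set of words of length at most $h$ over the keys, including the empty word $\epsilon$. Put
$$A=\{a:W\to2^\Lambda\},\qquad B=\{1,2,3\}\times\{0,1\}.$$
A value $a\in A$ *carries* the marks in $a[\epsilon]$. The first coordinate of a value in $B$ is its *color*.

Interpret the atomic formulas over $A$ as follows.

- $R(a_1,\ldots,a_r)$ holds unless $a_i$ carries $(R,i)$ for every $i$.
- $f(a)=b$ holds if $b[p]=a[fp]$ for all $|p|<h$, and $b[p]=\emptyset$ for all $|p|=h$.

For a conjunction $\psi$ of atomic formulas, let $[\psi]$ be the relation it defines over $A$. When $\psi$ comes from a case of a positive formula, all variables of the case, free or quantified, are coordinates of $[\psi]$. For $T\subseteq A^r$, put $T^+=T\cup B^r$.

The language $\Gamma$ consists of the following relations.

- **(R1)** Equality on $A\cup B$, and $(A^2)^+$.
- **(R2)** $[\psi]^+$, for the atomic formula $\psi$ of each symbol, written with distinct variables.
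- **(R3)** For each case $\psi$ of $\mathit{conf}(u,v)$, the relation $T^+$, where $T$ consists of the tuples of $[\psi]$ in which $u$ and $v$ do not both carry $\mathsf{sel}$.
- **(R4)** For each case $\psi\wedge\mathit{Ok}(w_1)\wedge\cdots\wedge\mathit{Ok}(w_j)$ of $\mathit{ok}(v)$, where $j\ge0$ and $\psi$ does not mention $\mathit{Ok}$, the relation $T^+$. Here $T$ consists of the tuples of $[\psi]$ in which $v$ carries $\mathsf{good}$ if all the $w_i$ do.
- **(R5)** The relations $T^+$ for the following conditions $T$ over $A$: that $a[p]=\emptyset$, for each nonempty $p\in W$; that $a$ does not carry both $\mathsf{good}$ and $\mathsf{free}$; and that $a,b$ carry no common position mark.
- **(R6)** The relation $[\psi]$ for each case $\psi$ of $\mathit{bad}$, and the set of values in $A$ that do not carry $\mathsf{sel}$.
- **(R7)** The union of $[\mathit{In}(u)\wedge\mathit{In}(v)\wedge E(u,v)]$ with the pairs in $B^2$ of different colors.

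Every tuple of every relation lies wholly in $A$ or wholly in $B$. The relations (R6) contain no tuple over $B$.

View each value in $A$ as a vector of bits. Restricted to $A$, all the relations above are conjunctions of Horn clauses. The solutions over $A$ of a network can therefore be listed with polynomial delay, by fixing bits successively and testing Horn satisfiability [6].

In a structure, write $v\cdot p$ for the element reached from $v$ by following the keys of $p$ from left to right. A *marking* $\mu$ assigns a set of marks to each element. Its *spread* assigns to $v$ the value $a_v\in A$ given by
$$a_v[p]=\begin{cases}\mu(v\cdot p)&\text{if }v\cdot p\text{ is defined},\\ \emptyset&\text{otherwise}.\end{cases}$$
By the depth restriction, a spread satisfies every key equation that is true in the structure.

Call a marking *simple* if it puts $\mathsf{good}$ exactly on $\mathit{Ok}$, puts $\mathsf{free}$ on a set of defective elements, puts $\mathsf{sel}$ on an independent set, and uses no position marks. Different markings have different spreads. A model $M$ has at least $2^{\alpha(M)+\delta(M)}$ simple markings.

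### A.2. From a relation to models

Since equality belongs to $\Gamma$, deleting repeated columns does not affect describability. We may thus assume that the columns of $\rho$ are distinct, so that all equality constraints in $N_\Gamma(\rho)$ are trivial.

Put two variables in the same *component* if, in each tuple of $\rho$, their values are both in $A$ or both in $B$. Every constraint of $N_\Gamma(\rho)$ lies within a component. Hence $\rho$ is describable exactly when it is the product of its projections onto the components and each projection is describable. The product condition is checked by comparing cardinalities.

We may therefore treat one component at a time. Let $\rho$ now denote its projection, which has at most $m$ tuples, and put $\mathcal N=N_\Gamma(\rho)$. By (R1), every solution of $\mathcal N$ lies wholly in $A$ or wholly in $B$.

Suppose first that $\rho$ has a tuple over $B$, and that the component has $n'$ variables. Changing the second coordinates of this tuple gives $2^{n'}$ solutions. If $2^{n'}>m$, reject. Otherwise, examine all $|A\cup B|^{n'}=m^{O(1)}$ assignments.

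Suppose next that all tuples of $\rho$ lie in $A$. List the solutions of $\mathcal N$ over $A$, and reject as soon as one is found outside $\rho$. If none is found, the component is describable exactly when $\mathcal N$ has no solution over $B$. This is certainly so if $\mathcal N$ contains an (R6) constraint, and the component can then be discarded. Assume that it contains none.

Define $M$ on the variables by declaring an atomic formula true when every tuple of $\rho$ satisfies it. The keys are partial functions, because the columns are distinct.

If $|p|\le h$ and $v\cdot p$ is defined, then in every tuple the marks carried by $v\cdot p$ are those in field $p$ of the value of $v$. At the end of a chain of $h+1$ keys, there would thus be a variable that never carries any mark. That would put an (R6) constraint in $\mathcal N$. So would a true case of $\mathit{bad}$. Hence $M$ is a model.

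We claim that the spread of every simple marking satisfies $\mathcal N$. It satisfies all atomic formulas true in $M$, since it respects the keys and has no position marks. This covers (R2) and (R7), and (R1) is immediate. The remaining types are checked as follows.

- An (R3) constraint in $\mathcal N$ witnesses $\mathit{conf}(u,v)$ in $M$. Here $u\ne v$, since otherwise this variable would never carry $\mathsf{sel}$, giving an (R6) constraint. An independent set does not contain both $u$ and $v$.
- An (R4) constraint in $\mathcal N$ has its conjunction $\psi$ true in $M$. The set $\mathit{Ok}$ is closed under the corresponding implication.
- If $\mathcal N$ requires field $p$ of $v$ to be empty, then $v\cdot p$ is undefined. Otherwise $v\cdot p$ would never carry $\mathsf{sel}$. The other (R5) conditions hold for every simple marking.

All these spreads therefore belong to $\rho$, and so $\alpha(M)+\delta(M)\le\log m$.

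Let $H$ be the graph that $E$ defines on the inputs of $M$. The only nontrivial constraints of $\mathcal N$ on assignments over $B$ are those of type (R7). Thus $\mathcal N$ has a solution over $B$ exactly when $H$ is 3-colorable. Returning $(M,H)$ for each remaining component proves part (1).

### A.3. From a model to a relation

Given $M$ and $H$, interpret $E$ as the edge relation of $H$. Form a network $\mathcal N_0$ on the elements of $M$, containing:

- the (R2) constraints for all true atomic formulas;
- the (R3) constraints for all true instances of a case with $u\ne v$;
- the (R4) constraints for all true instances of their conjunctions $\psi$;
- the (R5) constraints that make field $p$ of $v$ empty whenever $v\cdot p$ is undefined, prevent any element from carrying both $\mathsf{good}$ and $\mathsf{free}$, and prevent distinct elements from sharing a position mark.

Let $\rho$ be the set of solutions of $\mathcal N_0$ over $A$.

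Every such solution is the spread of a marking. In that marking, $\mathsf{sel}$ occupies an independent set, each position mark occurs at most once, and every element of $\mathit{Ok}$ carries $\mathsf{good}$ but not $\mathsf{free}$. Therefore
$$|\rho|\le4^{\delta(M)}(|M|+1)^{\alpha(M)+|\Lambda|},$$
and $\rho$ can be listed within the required time.

The relation $\rho$ contains the spread of every simple marking. In particular, for each $v$ it contains a tuple in which $v$ alone carries $\mathsf{sel}$. Thus $\rho$ is nonempty and its columns are distinct. The same tuple violates any key equation $f(u)=v$ that is false in $M$.

Now suppose that $R(v_1,\ldots,v_r)$ is false in $M$. Start with a simple marking and add the mark $(R,i)$ to $v_i$, for each $i$. The spread violates this formula and no true atomic formula, so it belongs to $\rho$.

We have shown that the atomic formulas satisfied throughout $\rho$ are exactly those true in $M$. Since $M$ is a model and each variable sometimes carries $\mathsf{sel}$, the network $N_\Gamma(\rho)$ has no (R6) constraint. Its (R7) constraints are exactly the edges of $H$.

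Finally, $N_\Gamma(\rho)$ contains $\mathcal N_0$, so its solutions over $A$ are precisely the tuples of $\rho$. By (R1), any other solution lies wholly in $B$. Such a solution exists exactly when $H$ is 3-colorable. This proves part (2). □
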